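# Coverage of credible intervals in multivariate convex regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible intervals for a convex regression function of $d\le3$ predictors, on a region where the function is twice continuously differentiable with positive definite Hessian. Draws from a conjugate posterior on step functions are projected on the convex functions by least squares. We show that this projection-posterior and the least squares estimator both attain the rate $n^{-2/(d+4)}$ at every point of the region. We construct a stationary random convex function, uniquely determined by white noise, that gives the limit of both at typical points. Here "typical" means that the exceptional points fill a vanishing fraction of every interior ball of radius much larger than $n^{-1/(d+4)}$. At typical points, credible intervals for the value, for a directional derivative and for the minimizer of a linearly tilted function have limiting coverages that depend only on $d$ and the credibility. They can therefore be recalibrated exactly. For derivatives and minimizers, the limiting coverage of an equal-tailed interval is at least its credibility.

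*Key words and phrases.* Convex regression, credible interval, coverage, projection-posterior, least squares, stationary random field.

## 1. Introduction

Consider the regression model $Y=f(X)+\varepsilon$, where $X\in[0,1]^d$ and $f$ is convex. Cost functions and, after a change of sign, production functions are standard examples, and they usually have more than one argument. The quantities of interest are local: the value of $f$, a marginal cost, or the input that is optimal at given prices. The least squares estimator (LSE) solves a quadratic program and needs no bandwidth. This paper attaches intervals with known limiting coverage to such quantities.

For $d=1$, Mammen [17] obtained the pointwise rate of the LSE. Groeneboom, Jongbloed and Wellner [11, 12] found its limit distribution in terms of the invelope of integrated Brownian motion, and Deng, Han and Sen [9] derived pivotal confidence intervals. For $d\ge2$, consistency was proved by Seijo and Sen [19] and Lim and Glynn [15], and global risk was studied by Han and Wellner [13] and Kur et al. [14]. We know of no sharp pointwise rate, limit distribution or associated interval for $d\ge2$. The univariate arguments use a characterization of the estimator by knots and repeated integrals, which is not available in several variables.

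Credible sets in smoothing problems may undercover badly (Cox [7]). Chakraborty and Ghosal [6] found different behavior in univariate monotone regression. Following Lin and Dunson [16], they projected draws from an unrestricted posterior on the monotone functions. They proved that the limiting coverage is free of nuisance parameters, and observed numerically that it exceeds the credibility. Groeneboom and Jongbloed [10] interpreted the method as a percentile bootstrap. Wang and Ghosal [21] treated several monotone predictors by replacing the projection with an explicit max–min map. A general account of posterior projection is given by Astfalck et al. [2]. The limits in [6, 10, 21] all come from a formula for the map applied to the posterior.

We show that the findings of [6] extend to a least squares projection for which no such formula is known. Let $d\le3$, and consider a region where the true function has a continuous, positive definite Hessian. We obtain the optimal pointwise rate at every point of the region. At typical points, we identify the limits of the LSE and of the projection-posterior. The limiting coverage there does not involve the Hessian, the design density or the error variance. For derivatives and minimizers it is at least the credibility.

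There are three limitations. The distributional results allow an exceptional set of points, of vanishing density on all scales larger than $n^{-1/(d+4)}$, and we do not prove that this set is empty. The condition $d\le3$ is needed for the entropy integral of convex functions to converge. For the function value we obtain exact recalibration, but do not decide whether the unadjusted interval is conservative.

Several ideas in the proofs come from other subjects. The rate is proved by the point-selection device of blow-up arguments for partial differential equations. Stationarity is produced by averaging over translations, as in Aizenman and Wehr [1]. Uniqueness comes from comparing a surface cost with a volume gain, as in stochastic homogenization (Dal Maso and Modica [8]). The coverage inequality combines Gaussian isoperimetry (Borell [4]) with the Lipschitz property of the probit of a Gaussian-smoothed indicator (see Bakry and Ledoux [3]).

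Section 2 gives the assumptions and the prior, Section 3 the results and Section 4 the proofs. Estimates for the design and the noise are in the Appendix.

## 2. Notation, assumptions and the prior

Let $B(x,s)$ be the closed ball with center $x$ and radius $s$, and put
$$q(t)=|t|^2/2,\qquad r=r_n=n^{-1/(d+4)}.$$
We write $a_n\ll b_n$ for $a_n/b_n\to0$, $\rightsquigarrow$ for weak convergence, $\Phi$ for the standard normal distribution function and $\operatorname{av}_B$ for the Lebesgue average over $B$. Continuous functions on $\mathbb R^d$ carry the topology of locally uniform convergence. Positive constants $c,C$ may change between lines.

**Assumption D.** We observe $D_n=\{(X_i,Y_i):i\le n\}$ with $Y_i=f_0(X_i)+\varepsilon_i$, and $d\in\{1,2,3\}$. The $X_i$ are i.i.d. with a positive Lipschitz density $g$ on $[0,1]^d$. The $\varepsilon_i$ are i.i.d., sub-Gaussian and independent of the $X_i$, with mean $0$ and variance $\sigma_0^2>0$. The function $f_0$ is continuous and convex on $[0,1]^d$. On an open set $O\subset(0,1)^d$, it is twice continuously differentiable with positive definite Hessian $\nabla^2f_0$.

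Partition $[0,1]^d$ into cubes $I_j$ of side $1/J$ with centers $c_j$, where
$$n^{d/(d+4)}\ll J^d\ll n^{(d+2)/(d+4)}.\tag{2.1}$$
Let $N_j$ be the number of observations in $I_j$ and $\bar Y_j$ their mean response. As in [6], give the heights of $f=\sum_j\theta_j1_{I_j}$ independent $\mathrm N(\zeta_j,\sigma^2\lambda_j^2)$ priors, with $\zeta_j$ and $1/\lambda_j$ uniformly bounded. Use a normal working likelihood, and replace $\sigma$ by any consistent estimator $\hat\sigma$, such as the pooled within-cube standard deviation. The heights are then independent under the posterior $\Pi(\cdot\mid D_n)$, with
$$\theta_j\sim\mathrm N\Big(\frac{N_j\bar Y_j+\zeta_j\lambda_j^{-2}}{N_j+\lambda_j^{-2}},\ \frac{\hat\sigma^2}{N_j+\lambda_j^{-2}}\Big).$$

A projection-posterior draw $f^*$ minimizes $\sum_jN_j(\theta_j-f(c_j))^2$ over convex $f:\mathbb R^d\to\mathbb R$. The LSE $\hat f_n$ minimizes $\sum_i(Y_i-f(X_i))^2$ over the same class. Any measurable choice of minimizers is allowed. Unconditional probabilities refer to the joint law of the data and the draw. Assumption D and (2.1) are in force throughout.

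A sequence of balls $B_n$ is *admissible* if the balls lie in a fixed compact subset of $O$ and their radii are $\gg r_n$. Uniformly bounded functions $p_n(x)$ converge to $p$ *at typical points* if
$$\operatorname{av}_{B_n}|p_n-p|\to0\quad\text{for every admissible sequence }B_n.$$
In particular, $\int_O|p_n-p|\to0$. Convergence in distribution at typical points means that the expectation of each bounded continuous function converges in this sense.

## 3. Uncertainty quantification for local parameters

The first result has no exceptional points.

**Theorem 3.1.** *Let $K\subset O$ be compact, and let $\tilde f$ be $\hat f_n$ or $f^*$. There are constants $c,C$ and events $E_n$ with $\mathrm P(E_n)\to1$ such that, for all $x\in K$ and $t>0$,*
$$\mathrm P\Big(E_n,\ \sup_{B(x,r_n)}|\tilde f-f_0|>tr_n^2\Big)\le C\exp(-ct^{2+d/2}).$$

Thus the error in the value at $x$ is $O_P(r_n^2)$. By convexity, the error in any subgradient is $O_P(r_n)$; see (4.2). These rates are locally minimax under normal errors. Indeed, for a smooth bump $\varphi$ and small $c$, the functions $f_0+cr_n^2\varphi((\cdot-x)/r_n)$ are convex and give contiguous alternatives.

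The limit object is a least squares fit to $q$ plus white noise on all of $\mathbb R^d$. The criterion is infinite there, so we define the fit by local comparisons. Let
$$\mathcal S(x,s)=\{\varphi:\mathbb R^d\to\mathbb R:\ \varphi=0\text{ off }B(x,s),\ \varphi+q\text{ is convex}\}.$$
This class is compact in the supremum norm. Let $\mathcal N$ be the space of linear functionals on the span of $\bigcup_k\mathcal S(0,k)$ that are continuous on each $\mathcal S(0,k)$. It is a Polish space under uniform convergence on each of these classes. The span contains every compactly supported difference of convex functions; see (4.3).

Let $W_1,W_2$ be independent white noises, that is, centered Gaussian processes with covariance $\int\varphi\varphi'$. By Lemma A.2, they have versions in $\mathcal N$.

Let $u$ be convex on $\mathbb R^d$. Take $0\le R_1<R_2$ and a continuous convex function $p$ on $B(0,R_2)$. Suppose that $p<u$ on $\{|t|=R_2\}$ and, if $R_1>0$, that $p>u$ on $\{|t|=R_1\}$. The corresponding *patch* of $u$ is
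$$u^p(t)=\begin{cases}p(t),&|t|<R_1,\\ \max\{p(t),u(t)\},&R_1\le|t|\le R_2,\\ u(t),&|t|>R_2.\end{cases}$$
It is locally convex, and hence convex. We call $u$ a *solution* for $w\in\mathcal N$ if every patch satisfies the first-order condition
$$\int(u-q)(u^p-u)\ge w(u^p-u).\tag{3.1}$$
We call $u$ *tempered* if $\sup_{B(0,R)}|u-q|=O(\log R)$ as $R\to\infty$. A random pair $(U,W)$ is *stationary* if the law of $(U-q,W)$ is invariant under all translations of $\mathbb R^d$.

**Theorem 3.2.** *Let $W$ be $W_1$ or $W_1+W_2$. There is a random convex function $U_W$, measurable with respect to $W$, such that $(U_W,W)$ is stationary and $U_W$ is almost surely a tempered solution for $W$. If $(V,W)$ is stationary and $V$ is almost surely a tempered solution for $W$, then $V=U_W$ almost surely.*

The function $U_W$ plays the part of the second derivative of the univariate invelope. For $x\in O$, put
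$$a_x=\Big(\frac{\sigma_0^4\det\nabla^2f_0(x)}{g(x)^2}\Big)^{1/(d+4)},\qquad T_x=a_x^{1/2}\,\nabla^2f_0(x)^{-1/2},$$
and rescale a function $f$ by
$$\mathcal L_{n,x}f(t)=\frac{f(x+rT_xt)-f_0(x)-r\nabla f_0(x)\cdot T_xt}{a_xr^2}.$$

**Theorem 3.3.** *At typical points, $\mathcal L_{n,x}\hat f_n\rightsquigarrow U_{W_1}$ and, for every bounded continuous $F$,*
$$\mathrm E\{F(\mathcal L_{n,x}f^*)\mid D_n\}\rightsquigarrow\mathrm E\{F(U_{W_1+W_2})\mid W_1\}.$$

Fix a unit vector $b$. For $x\in O$, consider the parameters
$$\vartheta_0(f)=f(x),\qquad\vartheta_1(f)=\partial_bf(x),\qquad\vartheta_2(f)=b\cdot\mathop{\arg\min}_{y\in[0,1]^d}\{f(y)-\pi\cdot y\}.$$
Here $\partial_b$ is the one-sided directional derivative, ties are broken measurably, and $\pi=\nabla f_0(x)$. In the third problem, the price vector $\pi$ is given and $x$ is the unknown optimum.

Let $Q_{l,n,x}(s)$ be the $s$-quantile of $\vartheta_l(f^*)$ given $D_n$. With $U=U_{W_1+W_2}$, put
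$$V_0=U(0),\qquad V_1=\frac{\partial U}{\partial t_1}(0),\qquad V_2=(\arg\min U)_1.$$
These variables are well defined by Lemma 4.4. The counterparts of the Bayes–Chernoff variable and its distribution function in [6] are
$$Z_l=\mathrm P(V_l\le0\mid W_1),\qquad A_l(s)=\mathrm P(Z_l\le s).$$
Each $A_l$ depends on $d$ alone. The next two theorems are the main conclusions.

**Theorem 3.4.** *For $l=0,1,2$, the law of $Z_l$ has no atoms. For $0<s<s'<1$, at typical points,*
$$\mathrm P\big(\vartheta_l(f_0)\in[Q_{l,n,x}(s),Q_{l,n,x}(s')]\big)\to A_l(s')-A_l(s).$$
*For every admissible sequence $B_n$, the fraction of points $x\in B_n$ at which the interval covers also converges in probability to this limit.*

**Theorem 3.5.** *For $l=1,2$, we have $A_l(1-s)=1-A_l(s)$, and $A_l(s)\ge s$ for $s\in[1/2,1]$. Hence, at typical points, equal-tailed $(1-\gamma)$-credible intervals for derivatives and minimizers have limiting coverage*
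$$2A_l(1-\gamma/2)-1\ge1-\gamma.$$

Since $A_l$ is continuous, any target coverage can be met exactly.

**Corollary 3.6.** *Let $l\in\{0,1,2\}$ and $0<\alpha<1$. Choose $s,s'$ with $A_l(s)=\alpha/2$ and $A_l(s')=1-\alpha/2$. Then $[Q_{l,n,x}(s),Q_{l,n,x}(s')]$ has limiting coverage $1-\alpha$ at typical points.*

By Theorem 3.1 and convexity, these intervals have length $O_P(r_n^2)$ for $l=0$ and $O_P(r_n)$ for $l=1,2$, at every $x\in O$. We do not tabulate $A_l$. The last assertion of Theorem 3.4 shows that it can be computed consistently by running the procedure on simulated data with $f_0=q$.

## 4. Proofs

Write $e=\tilde f-f_0$. For the LSE, set
$$m_n=n^{-1}\sum_i\delta_{X_i},\qquad\xi_n=n^{-1}\sum_i\varepsilon_i\delta_{X_i}.$$
For the projection-posterior, set
$$m_n=n^{-1}\sum_jN_j\delta_{c_j},\qquad\xi_n=n^{-1}\sum_jN_j(\theta_j-f_0(c_j))\delta_{c_j}.$$
In both cases, least squares optimality gives
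$$\int e\,(f-\tilde f)\,dm_n\ge\xi_n(f-\tilde f)\quad\text{for every convex }f.\tag{4.1}$$

Two elementary facts are used repeatedly. Let $u$ be convex, and let $F$ be twice continuously differentiable with $\nabla^2F\le\kappa_2I$. If $|u-F|\le H$ on $B(y,s)$, the supporting-plane inequality shows that every subgradient $p$ of $u$ at $y$ satisfies
$$|p-\nabla F(y)|\le2H/s+\kappa_2s/2.\tag{4.2}$$
Next, let $\chi\ge0$ be smooth and supported in $B(z,k)$. If $|u-F|\le H$ on $B(z,k+1)$ and $H\ge1$, then
$$\chi(u-F)\in CH\,\mathcal S(z,k),\tag{4.3}$$
where $C$ depends only on $\kappa_2$ and the $C^2$-norm of $\chi$. Indeed, the product rule and (4.2) bound the distributional Hessian below by $-CHI$.

**Proof of Theorem 3.1.** Choose $s_0>0$ and a compact $K'\subset O$ containing $B(x,s_0)$ for all $x\in K$. Let $\kappa_1I\le\nabla^2f_0\le\kappa_2I$ on $K'$. Take $E_n,\eta_n$ from Lemma A.1 for $K'$, take $L,\kappa$ from Lemma 4.1 below, and put $\beta=0.4/L$. It suffices to consider large $n$.

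Suppose that $E_n$ occurs and $\sup_{B(x,r)}|e|>(t+1)^2r^2$, where $t\ge1$. Let $y$ maximize $|e(y)|^{1/2}-\beta|y-x|$ over $B(x,s_0)$, and put $h=|e(y)|^{1/2}$. Then
$$tr+\beta|y-x|\le h\le\eta_n^{1/2}.$$
Hence $B(y,Lh)\subset B(x,s_0)$. On this ball, maximality gives $|e|\le(1+\beta L)^2h^2\le2h^2$.

Apply Lemma 4.1 to $u=h^{-2}\tilde f(y+h\,\cdot)$ and $F=h^{-2}f_0(y+h\,\cdot)$. With the resulting $v$, put $f=h^2v((\cdot-y)/h)$. The function $(u-F)(u-v)$ is supported in $B(0,L-2)$ and, by (4.2), has bounded Lipschitz constant. By Lemma A.1(a) and the Lipschitz property of $g$,
$$h^{-d-4}\int e\,(\tilde f-f)\,dm_n\ge g(y)\kappa-C\{\eta_n+h+(Jh)^{-1}\}\ge c.$$
Thus (4.1) gives $\xi_n(\tilde f-f)\ge ch^{d+4}$.

By (4.3), $\tilde f-f$ is the difference of two elements of $C\mathcal S(y,Lh)$. Let $s$ be the smallest number of the form $2^ktr$, $k\ge0$, with $s\ge(L+1/\beta)h$. Then $s\le Ch\le s_0$ and $B(y,Lh)\subset B(x,s)$. Therefore
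$$\sup_{\varphi\in\mathcal S(x,s)}|\xi_n(\varphi)|\ge cs^{d+4}.$$
By Lemma A.2(a), the probability that this happens on $E_n$ for some $k$ is at most
$$\sum_{k\ge0}C\exp\{-c(2^kt)^{d+4}\}\le C\exp(-ct^{d+4}).$$
Renaming $(t+1)^2$ as $t$ and adjusting the constants completes the proof. $\square$

**Lemma 4.1.** *Given $0<\kappa_1\le\kappa_2$, there are $L>2$ and $\kappa>0$ with the following property. Let $\kappa_1I\le\nabla^2F\le\kappa_2I$ on $B(0,L)$. Let $u$ be convex on $\mathbb R^d$, with $|u-F|\le2$ on $B(0,L)$ and $|u(0)-F(0)|=1$. Then there is a convex $v$ such that $v=u$ off $B(0,L-2)$, $|v-F|\le2$ on $B(0,L)$, and*
$$\int(u-F)(u-v)\ge\kappa.$$

**Proof.** Subtracting an affine function, assume that $F(0)=0$ and $\nabla F(0)=0$. Put $\rho=(24/\kappa_1)^{1/2}$, $L=2\rho+2$ and $C_0=4+\kappa_2/2$. By (4.2), $u-F$ is $C_0$-Lipschitz on $B(0,L-1)$. Choose $\delta\in(0,1)$ with
$$4\delta\operatorname{vol}B(0,\rho)\le\tfrac18\operatorname{vol}B(0,1/(4C_0)).$$

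*Case 1: $(u-F)(y)\le-\delta$ for some $y\in B(0,\rho)$.* Let $\ell$ be the tangent plane of $F$ at $y$, and put $v=\max(u,\ell)$. On the sphere $|t-y|=2\kappa_1^{-1/2}$, we have $\ell\le F-2\le u$. The convex set $\{\ell>u\}$ contains $y$, so it lies inside this sphere, and hence in $B(0,2\rho)$.

Since $\ell\le F$ on $B(0,L)$, we have $|v-F|\le2$ there and
$$(u-F)(u-v)\ge(\ell-u)_+^2.$$
Also $\ell-u\ge\delta/2$ on $B(y,\delta/(4C_0))$. This gives the required lower bound.

*Case 2: $u-F>-\delta$ on $B(0,\rho)$.* Then $u(0)=1$. Put
$$v=\sup\{\ell:\ \ell\text{ affine},\ \ell\le u\text{ on }\mathbb R^d,\ \ell(0)\le0\}.$$
A supporting plane $\ell$ of $u$ at $t$ satisfies $\ell(0)=2\ell(t/2)-\ell(t)\le2u(t/2)-u(t)$. The last expression is nonincreasing along rays from the origin. For $|t|=\rho$, it is at most $6-\kappa_1\rho^2/4=0$. Thus $v$ is finite and convex, $v\le u$, and $v=u$ off $B(0,\rho)$.

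To bound $v$ below, let $\ell$ be the tangent plane of $F-2$ at $y\in B(0,\rho)$. The convex function $u-\ell$ is nonnegative on $B(0,L)$. It is at most $4$ at $y$ and at least $4$ on the sphere $|t-y|=(8/\kappa_1)^{1/2}$, so it is nonnegative everywhere. Also $\ell(0)\le-2$. Hence $v(y)\ge F(y)-2$, and $|v-F|\le2$ on $B(0,L)$.

Now $v-F$ is also $C_0$-Lipschitz on $B(0,L-1)$, and $v(0)\le0$. Both $u-F$ and $u-v$ are therefore at least $1/2$ on $B(0,1/(4C_0))$. Elsewhere in $B(0,\rho)$, their product is at least $-4\delta$. The choice of $\delta$ finishes the proof. $\square$

For the remaining proofs, define
$$m_{n,x}(\varphi)=\frac{m_n\{\varphi(T_x^{-1}(\cdot-x)/r)\}}{g(x)r^d\det T_x},\qquad W_{n,x}(\varphi)=\frac{\xi_n\{\varphi(T_x^{-1}(\cdot-x)/r)\}}{a_xg(x)r^{d+2}\det T_x}.\tag{4.4}$$
With $u_{n,x}=\mathcal L_{n,x}\tilde f$, inequality (4.1) becomes
$$\int(u_{n,x}-\mathcal L_{n,x}f_0)(v-u_{n,x})\,dm_{n,x}\ge W_{n,x}(v-u_{n,x})\tag{4.5}$$
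for all convex $v$. Uniformly for $x$ in compact subsets of $O$, we have $\mathcal L_{n,x}f_0\to q$ locally uniformly, and $m_{n,x}$ tends vaguely to Lebesgue measure in probability. Lemma A.2 splits $W_{n,x}$ into a data part $W_{1,n,x}$, a posterior part $W_{2,n,x}$ and a negligible remainder. For the LSE, the posterior part is omitted throughout.

**Proof of Theorems 3.2 and 3.3.**

*Step 1: uniqueness.* The variables $\sup_{\mathcal S(z,2)}|W|$, $z\in\mathbb Z^d$, are identically distributed finite suprema of Gaussian processes, so they have Gaussian tails. By the Borel–Cantelli lemma, they are almost surely $O(\log|z|)$.

Let $u,v$ be two tempered solutions for such a realization. Apply Lemma 4.2 below to $(u,v)$ and to $(v,u)$, and add the inequalities. The noise terms cancel, leaving
$$\int_{B(0,R)}(u-v)^2=O(R^{d-1}\log^3R).\tag{4.6}$$

Now take two stationary pairs $(U,W)$ and $(V,W)$ of tempered solutions. Couple them so that $U$ and $V$ are conditionally independent given $W$. For each translation, both conditional laws are almost surely equivariant, so the triple is stationary. By (4.6) and bounded convergence, for every $t$,
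$$\mathrm E\min\{1,(U(t)-V(t))^2\}=\lim_{R\to\infty}\mathrm E\operatorname{av}_{B(0,R)}\min\{1,(U-V)^2\}=0.$$
Thus $U=V$ almost surely. Two conditionally independent variables that agree almost surely have the same degenerate conditional law. Hence both equal one measurable function of $W$.

*Step 2: subsequential limits are solutions.* Let $x_n$ be uniform on admissible balls $B_n$, independently of everything else. Theorem 3.1 bounds $u_{n,x_n}$ in probability on each ball, and convexity then gives tightness. By Lemma A.2, along a subsequence of any given subsequence,
$$(x_n,u_{n,x_n},W_{1,n,x_n},W_{2,n,x_n})\rightsquigarrow(x,U,W_1,W_2),\tag{4.7}$$
where $x$ is independent of $(W_1,W_2)$. Write $W=W_1$ for the LSE and $W=W_1+W_2$ for the posterior.

Use an almost sure representation that also includes $m_{n,x_n}$ and $W_{n,x_n}$, and abbreviate $u_{n,x_n}$ to $u_n$. The inequalities that define a patch are strict. Hence any $p$ that defines a patch of $U$ also defines one of $u_n$ for large $n$, and $u_n^p\to U^p$ locally uniformly.

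Choose a smooth cutoff $\chi\ge0$ equal to $1$ on $B(0,R_2)$. Then $u_n^p-u_n=\chi u_n^p-\chi u_n$. By (4.3) with $F=0$, both terms lie in a fixed multiple of some $\mathcal S(0,k)$, and both converge uniformly. We may therefore pass to the limit in (4.5) with $v=u_n^p$. This gives (3.1) for every patch.

*Step 3: the limits are stationary and tempered.* Consider the objects without the normalization by $a_x$ and $T_x$,
$$e_n^x(t)=r^{-2}e(x+rt),\qquad\xi_n^x(\varphi)=r^{-d-2}\xi_n\{\varphi((\cdot-x)/r)\}.$$
Here $f_0$ is extended continuously outside $[0,1]^d$. Since $a_x$, $T_x$ and $g(x)$ are continuous in $x$, (4.7) implies that $(x_n,e_n^{x_n},\xi_n^{x_n})$ converges weakly, say to $(x,e_\infty,\xi_\infty)$.

Translating $(e_n^x,\xi_n^x)$ by $z$ is the same as replacing $x$ by $x+rz$. The total variation distance between the laws of $x_n$ and $x_n+rz$ tends to zero, because the radius of $B_n$ is $\gg r$. So the law of $(x,e_\infty,\xi_\infty)$ is unchanged when the last two components are translated by $z$.

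For almost every $x$, their conditional law is thus invariant under all rational translations, and by continuity under all translations. Translating $(U-q,W)$ by $z$ corresponds to translating $(e_\infty,\xi_\infty)$ by $T_xz$. Hence $(U,W)$ is stationary.

Theorem 3.1 and the portmanteau theorem give
$$\mathrm P\Big(\sup_{B(0,1)}|U-q|>t\Big)\le C\exp(-ct^{2+d/2}).\tag{4.8}$$
By stationarity and the Borel–Cantelli lemma, $U$ is tempered. Together with Step 1, this proves Theorem 3.2 and shows that $U=U_W$ in (4.7).

Theorem 3.3 now follows from Lemma 4.3 below, applied to $F_n(y)=F(u_{n,y})$ along these subsequences. $\square$

Fix a smooth $\chi\ge0$, supported in $B(0,2)$, whose integer translates $\chi_z=\chi(\cdot-z)$ sum to $1$. Put $\bar\chi_R=\sum_{z\in\mathbb Z^d,\,|z|\le R}\chi_z$.

**Lemma 4.2.** *Let $w\in\mathcal N$ satisfy $\sup_{\mathcal S(z,2)}|w|=O(\log|z|)$ as $|z|\to\infty$ in $\mathbb Z^d$. If $u$ is a tempered solution for $w$ and $v$ is any tempered convex function, then for all large $R$,*
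$$\int\bar\chi_R(u-q)(v-u)-w\{\bar\chi_R(v-u)\}\ge-CR^{d-1}\log^3R.$$

**Proof.** Choose $H=C\log R\ge1$ bounding $|u-q|$ and $|v-q|$ on $B(0,2R)$. We join $v$ to $u$ by covering the seam with a convex ridge. On the shell $\big||t|-R\big|\le4\sqrt H$, put
$$\psi(t)=q(t)+2H-(|t|-R)^2/4.$$
Its Hessian is at least $I/2$. On $|t|=R$ it equals $q+2H$, and so exceeds both $u$ and $v$. On the two boundary spheres it equals $q-2H$, and so lies below both.

Define
$$p(t)=\begin{cases}v(t),&|t|\le R-4\sqrt H,\\ \max\{v(t),\psi(t)\},&R-4\sqrt H\le|t|\le R,\\ \psi(t),&R\le|t|\le R+4\sqrt H.\end{cases}$$
This function is locally convex, and hence convex. It defines a patch of $u$ with $R_1=R$ and $R_2=R+4\sqrt H$. The patch equals $v$ in the ball enclosed by the shell and $u$ beyond the shell. Moreover, $|u^p-q|\le2H$ on $B(0,2R)$.

In (3.1), write $u^p-u=\sum_z\chi_z(u^p-u)$. The summand equals $1\{|z|\le R\}\chi_z(v-u)$, except for the $O(R^{d-1}\sqrt H)$ lattice points within distance $2$ of the shell. At each of these points, either expression contributes $O(H^2)$ to the integral. By (4.3), it contributes $O(H\log R)$ to $w$. Summing these errors proves the lemma. $\square$

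The next lemma converts a limit at a random point into a limit at typical points. It depends on the limit being a function of the local noise.

**Lemma 4.3.** *Let $x_n$ be as in (4.7). Let $F_n(y)$ be uniformly bounded measurable functions of $y$, the data and the draw. Suppose that, jointly with (4.7), $F_n(x_n)\rightsquigarrow F(x,W_1,W_2)$ for a bounded measurable $F$. Suppose also that the law of $Z=\mathrm E\{F(y,W_1,W_2)\mid W_1\}$ does not depend on $y$. Put $Z_n(y)=\mathrm E\{F_n(y)\mid D_n\}$. Then, for every continuous $\Lambda$,*
$$\operatorname{av}_{B_n}|\mathrm E\Lambda(Z_n)-\mathrm E\Lambda(Z)|\to0,\qquad\operatorname{av}_{B_n}\Lambda(Z_n)\to\mathrm E\Lambda(Z)\ \text{ in probability}.$$

**Proof.** The variables are bounded, so we may take $\Lambda$ to be $1$-Lipschitz. Given $\epsilon>0$, choose a bounded Lipschitz function $G$ of $x$ and finitely many $W_1(\varphi_i),W_2(\varphi_i)$ such that $\mathrm E|F-G|\le\epsilon$. Joint convergence gives
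$$\limsup_n\mathrm E|F_n(x_n)-G(x_n,W_{1,n,x_n},W_{2,n,x_n})|\le\epsilon.$$
Put $\bar G(y,w)=\mathrm EG(y,w,W_2)$. Conditioning on $(x_n,D_n)$ and using the conditional normality in Lemma A.2(b), we obtain
$$\limsup_n\operatorname{av}_{y\in B_n}\mathrm E|Z_n(y)-\bar G(y,W_{1,n,y})|\le\epsilon.$$
By the same lemma, $\mathrm E\Lambda(\bar G(y,W_{1,n,y}))$ converges to $k(y)=\mathrm E\Lambda(\bar G(y,W_1))$ uniformly on compact subsets of $O$. Since $k$ is continuous,
$$\operatorname{av}_{B_n}|k-\mathrm E\Lambda(Z)|\to\mathrm E|k(x)-\mathrm E\Lambda(Z)|\le\epsilon.$$
Letting $\epsilon\to0$ proves the first claim.

The distance between two independent uniform points of $B_n$, divided by $r$, tends to infinity in probability. Their local noises are therefore asymptotically independent, by Lemma A.2(b). Hence the variance of $\operatorname{av}_{y\in B_n}\Lambda(\bar G(y,W_{1,n,y}))$ tends to zero, and the second claim follows. $\square$

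**Proof of Theorems 3.4 and 3.5.** Let $U=U_{W_1+W_2}$. An orthogonal change of variables preserves $q$, the law of white noise, stationarity, temperedness and the class of patches. By the uniqueness in Theorem 3.2, the law of $(U,W_1,W_2)$ is therefore invariant under all such changes.

Lemma 4.4 below shows that $\nabla U(0)$ and $\arg\min U$ are almost surely nonzero. As their laws are orthogonally invariant, each fixed nonzero linear functional of either vector is almost surely nonzero. The reflection $t\mapsto-t$ now shows, for $l=1,2$, that
$$\mathrm P(V_l\le0)=1/2,\qquad Z_l\overset d=1-Z_l.$$
Lemma 4.4 also gives $0<\mathrm P(V_0\le0)<1$. By Lemma 4.5, each $Z_l$ has an atomless law, and $A_l(s)\ge s$ for $l=1,2$ and $s\ge1/2$.

It remains to identify the coverage. For $l=0,1,2$, the sign of $\vartheta_l(f^*)-\vartheta_l(f_0)$ is that of
$$u_{n,x}(0),\qquad\partial_{T_x^{-1}b}u_{n,x}(0),\qquad T_xb\cdot\arg\min u_{n,x},$$
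respectively. The last minimum is over the rescaled domain, which exhausts $\mathbb R^d$. When convex functions converge locally uniformly, their subgradients converge at each point where the limit is differentiable. Their minimizers converge if the limit has a unique minimizer. Thus, jointly with (4.7), the three variables converge to
$$U(0),\qquad T_x^{-1}b\cdot\nabla U(0),\qquad T_xb\cdot\arg\min U.$$
These limits are almost surely nonzero. By orthogonal invariance, the conditional probability given $W_1$ that the $l$th limit is negative has the law of $Z_l$, for every $x$.

Lemma 4.3 therefore applies, with limit $Z_l$, to both
$$Z_n^-=\Pi(\vartheta_l(f^*)<\vartheta_l(f_0)\mid D_n),\qquad Z_n^+=\Pi(\vartheta_l(f^*)\le\vartheta_l(f_0)\mid D_n).$$
The event $\{\vartheta_l(f_0)<Q_{l,n,x}(s)\}$ lies between $\{Z_n^+<s\}$ and $\{Z_n^+\le s\}$. The event $\{\vartheta_l(f_0)>Q_{l,n,x}(s')\}$ lies between $\{Z_n^->s'\}$ and $\{Z_n^-\ge s'\}$. Since $Z_l$ has no atoms, bounding these indicators above and below by continuous functions proves both limits in Theorem 3.4. $\square$

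**Lemma 4.4.** *Let $U=U_W$. Almost surely, $U$ is differentiable at $0$ and has a unique minimizer, and $U(0)$, $\nabla U(0)$ and $\arg\min U$ are all nonzero. Moreover, $\mathrm EU(0)=0$.*

**Proof.** A convex function is differentiable almost everywhere. Since $U$ is tempered, its convex conjugate is finite and so is also differentiable almost everywhere. Hence, for almost every $z$, the function
$$t\mapsto U(z+t)-z\cdot t-q(z)$$
is differentiable at $0$ and has a unique minimizer. By stationarity, each of these functions has the law of $U$. Fubini's theorem gives the first two assertions.

Let $\Gamma$ be the event that
$$u_s(t)=s^{-2}\{U(st)-U(0)-s\nabla U(0)\cdot t\}$$
converges locally uniformly to $q$ as $s\downarrow0$. We claim that $\mathrm P(\Gamma)=0$. Put
$$\varphi_s=(\tfrac12-u_s)_+,\qquad\varphi_0=(\tfrac12-q)_+,\qquad W^s(\varphi)=s^{-d/2}W(\varphi(\cdot/s)).$$
Each $W^s$ has the law of $W$. On $\Gamma$, for small $s$, the affine function $U(0)+\nabla U(0)\cdot t+s^2/2$ defines a patch with $R_1=0$ and $R_2=2s$. Inequality (3.1) then gives $W^s(\varphi_s)\le O(s^{d/2})$.

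With a fixed cutoff $\chi'$ equal to $1$ on $B(0,2)$, write $\varphi_s=\chi'\max(u_s,1/2)-\chi'u_s$. On $\Gamma$, both terms converge uniformly. By (4.3), they eventually lie in a nonrandom multiple of some $\mathcal S(0,k)$. The modulus of continuity of $W^s$ on this compact class has a law free of $s$. Hence $W^s(\varphi_s)-W^s(\varphi_0)\to0$ in probability on $\Gamma$, and
$$\mathrm P(\Gamma,\ W^s(\varphi_0)>1)\to0.$$
On the other hand, $W^s(\varphi_0)$ has a fixed nondegenerate normal law, and its covariance with each $W(\varphi)$ tends to zero. It is thus asymptotically independent of every event determined by $W$, including $\Gamma$. The last probability therefore tends to $\mathrm P(\Gamma)\mathrm P(W(\varphi_0)>1)$, which proves the claim.

By Alexandrov's theorem [18], at almost every point a convex function has a second-order expansion, and its gradient has the corresponding first-order expansion. At any such point that is a density point of $\{U=q\}$ or of $\{\nabla U=\nabla q\}$, the Hessian must be $I$. Stationarity and Fubini's theorem now give
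$$\mathrm P\{U(0)=0\text{ or }\nabla U(0)=0\}\le\mathrm P(\Gamma)=0.$$
Since $\nabla U(0)\ne0$, the minimizer is not $0$.

Finally, Lemma 4.2 with $v=U+1$ and $v=U-1$ gives
$$\int\bar\chi_R(U-q)=W(\bar\chi_R)+O(R^{d-1}\log^3R)=o_P(R^d).$$
The averages $\int\bar\chi_R(U-q)/\int\bar\chi_R$ have mean $\mathrm EU(0)$ and are bounded in $L_2$ by (4.8). Thus $\mathrm EU(0)=0$. $\square$

**Lemma 4.5.** *Let $E$ be an event determined by $W_1+W_2$, with $0<\mathrm P(E)<1$, and put $Z=\mathrm P(E\mid W_1)$. The law of $Z$ has no atoms. If $\mathrm P(Z\le1/2)\ge1/2$, then $\mathrm P(Z\le s)\ge s$ for all $s\in[1/2,1]$.*

**Proof.** Using an orthonormal basis of smooth compactly supported functions, identify $W_1,W_2$ with independent sequences $\omega_1,\omega_2$ of i.i.d. standard normal variables. For some Borel set $B$, we have $Z=z(\omega_1)$, where $z(\omega)=\mathrm P(\omega+\omega_2\in B)$.

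The function $z$ is real analytic in each coordinate, being a Gaussian convolution of a bounded function. So each coordinate line meets a level set $\{z=s\}$ in a countable set or in the whole line. For each $k$, the indicator of the level set therefore agrees almost surely with a function free of the $k$th coordinate. All its nonconstant Hermite coefficients vanish, so $\mathrm P(Z=s)\in\{0,1\}$.

The Hermite coefficients of $Z$ of degree $j$ are $2^{-j/2}$ times those of $1_E$, viewed as a function of $(\omega_1+\omega_2)/\sqrt2$. Since $1_E$ is not constant, neither is $Z$. Hence $\mathrm P(Z=s)=0$.

For the second claim, let $S=\{z\le1/2\}$. If $\omega\in S$ and $h\in\ell_2$, the Neyman–Pearson lemma gives $z(\omega+h)\le\Phi(\|h\|)$. The Gaussian isoperimetric inequality [4] states that if $S$ has measure at least $1/2$, then $S+\{h:\|h\|\le t\}$ has inner measure at least $\Phi(t)$. Thus $\mathrm P(Z\le\Phi(t))\ge\Phi(t)$ for all $t\ge0$. $\square$

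## Appendix

Let $\mu_j=\mathrm E(Y\mid X\in I_j)$. With independent standard normal variables $G_j$, a posterior draw satisfies
$$\theta_j-f_0(c_j)=(\bar Y_j-\mu_j)+\frac{\hat\sigma G_j}{(N_j+\lambda_j^{-2})^{1/2}}+\Delta_j,\qquad\Delta_j=\mu_j-f_0(c_j)+\frac{\zeta_j-\bar Y_j}{1+N_j\lambda_j^2}.$$
Write $\xi_n=\xi_{1,n}+\hat\sigma\xi_{2,n}+\xi_{3,n}$ for the corresponding decomposition. For the LSE, put $\xi_{1,n}=\xi_n$ and omit the other terms. Define $W_{1,n,x}$ and $W_{2,n,x}$ by replacing $\xi_n$ in (4.4) with $\xi_{1,n}$ and $\hat\sigma\xi_{2,n}$.

**Lemma A.1.** *For compact $K\subset O$, there are $\eta_n\to0$ and events $E_n$, with $\mathrm P(E_n)\to1$, on which:*

(a) *$\max_j|N_j/(n\int_{I_j}g)-1|\le\eta_n$;*

(b) *$|\hat\sigma-\sigma_0|\le\eta_n$, and $|\Delta_j|\le\eta_nr^2$ whenever $c_j\in K$;*

(c) *$\sup_K|\tilde f-f_0|\le\eta_n$.*

**Proof.** By (2.1), $n/J^d\gg n^{2/(d+4)}$. Bernstein's inequality and a union bound give (a). The sub-Gaussian tail bound likewise gives $\max_j|\bar Y_j|=O_P(1)$.

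Since $g$ is positive and Lipschitz, $\mathrm E(X-c_j\mid X\in I_j)=O(J^{-2})$. Taylor's formula gives $\mu_j-f_0(c_j)=O(J^{-2})$ for $c_j\in K$. Hence $\Delta_j=O_P(J^{-2}+J^d/n)=o_P(r^2)$ uniformly in these $j$, which proves (b).

For (c), the projection is a contraction in $L_2(m_n)$ that fixes $f_0$. By the uniform continuity of $f_0$,
$$\int(f^*-f_0)^2dm_n\le n^{-1}\sum_jN_j(\theta_j-f_0(c_j))^2=O_P(J^d/n)+o_P(1).$$
With (a), this shows that $f^*-f_0$ is $o_P(1)$ on an $o_P(1)$-dense set of points. The same holds for $\hat f_n$ in the interior. Indeed, by Theorem 3.1 of [19], its fitted values are uniformly consistent on compact subsets of $(0,1)^d$.

Each point of a neighborhood of $K$ is a convex combination of nearby points of this dense set, which bounds $\tilde f$ above there. Convexity then bounds $\tilde f$ below, and bounds its Lipschitz constant on a smaller neighborhood. Uniform convergence on $K$ follows. $\square$

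**Lemma A.2.** *Let $K\subset O$ be compact, with $E_n$ as in Lemma A.1.*

(a) *For each $\kappa>0$ there are $c,C$ such that, for large $n$, whenever $s\ge r$ and $B(x,s)\subset K$,*
$$\mathrm P\Big(E_n,\ \sup_{\mathcal S(x,s)}|\xi_n|\ge\kappa s^{d+4}\Big)\le C\exp\{-c(s/r)^{d+4}\}.$$

(b) *For every sequence $y_n\in K$, we have $(W_{1,n,y_n},W_{2,n,y_n})\rightsquigarrow(W_1,W_2)$ in $\mathcal N^2$, and $W_{n,y_n}-W_{1,n,y_n}-W_{2,n,y_n}\to0$ in probability. Given $D_n$, the process $W_{2,n,y_n}$ is centered Gaussian, and its covariances converge in probability to those of $W_2$. The limits along two sequences with $|y_n-y_n'|\gg r$ are independent.*

**Proof.** Bronshtein's theorem [5] states that uniformly bounded, uniformly Lipschitz convex functions on a cube have supremum-norm entropy at most $C\epsilon^{-d/2}$. The same bound therefore holds for $\mathcal S(0,1)$. Its square root is integrable at zero because $d\le3$. Also,
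$$\mathcal S(x,s)=\{s^2\varphi((\cdot-x)/s):\varphi\in\mathcal S(0,1)\}.$$

For the LSE, condition on the design. For the posterior, condition only on which cube contains each $X_i$. Then $\xi_{1,n}(\varphi)$ and $\xi_{2,n}(\varphi)$ are centered and sub-Gaussian, with variance proxy $Cn^{-1}\int\varphi^2dm_n$. Under Lemma A.1(a), $m_n(B(x,s))\le Cs^d$.

The tail form of Dudley's entropy bound [20, Theorem 8.1.6] shows that, with conditional probability at least $1-4e^{-t^2}$, both suprema over $\mathcal S(x,s)$ are at most
$$C(1+t)s^2(s^d/n)^{1/2}=C(1+t)s^{d+4}(r/s)^{(d+4)/2}.$$
On $E_n$, the supremum of $|\xi_{3,n}|$ is at most $C\eta_nr^2s^{d+2}$. These bounds prove (a), and show that the remainder in (b) is negligible.

The same entropy bound, applied to increments, gives asymptotic equicontinuity on each $\mathcal S(0,k)$. Hence the local noises are tight in $\mathcal N$.

For finite-dimensional convergence, let $j(i)$ index the cube containing $X_i$. The variables $Y_i-\mu_{j(i)}$, or $\varepsilon_i$ for the LSE, are conditionally independent, centered and uniformly sub-Gaussian. Their variances are $\sigma_0^2+o(1)$. Their coefficients in $W_{1,n,y_n}(\varphi)$ are $O(r^2)$, so Lindeberg's condition holds. Since $nr^{d+4}=1$, the conditional covariances of both local noises are
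$$\frac{\sigma_0^2}{a_{y_n}^2g(y_n)\det T_{y_n}}\int\varphi\varphi'+o_P(1)=\int\varphi\varphi'+o_P(1).$$
The $G_j$ are independent of the data, which gives the conditional normality and the independence of $W_1$ and $W_2$. Finally, test functions localized at $y_n$ and $y_n'$ eventually involve disjoint sets of cubes, which gives the last assertion. $\square$
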